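# Near-Minimax Task Selection for Linear Meta-Learning from Previews Too Small to Learn From

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much active task selection can reduce the error of meta-learning. There are $T$ regression tasks in $\mathbb R^d$ whose parameters lie in an unknown $r$-dimensional subspace. A selector previews $s$ labeled points of every task and then acquires $k$ tasks in full. For isotropic sub-Gaussian inputs and known noise variance, we give a polynomial-time algorithm that leaves, in expectation,
$$\tilde O\Big(\frac rk\min\Big\{T,\ \frac{r^2d}{s^2\varepsilon^2}\Big\}\Big)$$
tasks with excess risk above $\varepsilon$, provided that $k\gtrsim r$ and $\varepsilon\gtrsim s^{-1/2}+r/s$ up to logarithms. No task diversity assumption is needed. For Gaussian data we prove a lower bound that matches in all six parameters up to logarithms, provided also that $s\varepsilon\lesssim\sqrt d$ and $k$ is below the displayed minimum. In this range, previews reduce any larger pool to an effective size of $r^2d/(s\varepsilon)^2$, and no method reduces it further. With $R$ adaptive rounds and fixed $r>R$, we prove matching bounds in which $k$ is replaced by $k^R$.

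## 1 Introduction

Meta-learning needs many tasks, and their data can be expensive. Chen, Zhang and Low (2022) formulated a natural way to save on this cost. Every candidate task discloses a small *sample dataset* for free, and the learner uses these previews to decide which $k$ *remaining datasets* to buy. They select tasks by greedily maximizing a mutual information criterion, and they report better meta-test performance than random selection.

Their guarantee concerns the value of that criterion. It does not address the questions that motivate it. Do previews lower the meta-test error? How large must they be? How much is gained by acquiring tasks adaptively, the case they leave open?

The difficulty is an apparent circularity. A task is worth buying if the other tasks do not explain it. Deciding this seems to require the shared representation, which is what the purchase is meant to reveal.

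We answer the three questions for linear representations. The circularity is only apparent. Linear relations *among* tasks can be found from far less data than the tasks' parameters, and we determine how much less. Our contributions are as follows.

(a) We give a non-adaptive algorithm with a guarantee on the excess risk of the learned representation. It applies to every pool of approximately low rank with isotropic sub-Gaussian inputs and known noise variance (Sec. 3).

(b) We prove a lower bound for Gaussian data against all selectors and all subsequent learning algorithms (Sec. 4). Suppose that $r^2\lesssim T\le d$, that $r\lesssim k\lesssim T$, that $s$ is at least polylogarithmic, and that the previews hold at most $rd$ labels in total. The minimax average risk is then
$$\tilde\Theta\Big(\frac rk\min\Big\{1,\ \frac rs\sqrt{\frac dT}\Big\}\Big),$$
whereas random selection has worst-case risk $\Omega(r/k)$. Selection therefore starts to pay at $s\approx r\sqrt{d/T}$. In this whole regime, the previews alone give only constant worst-case risk.

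(c) For fixed rank $r>R$, we show that each of $R$ rounds of acquisition divides the number of unexplained tasks by $k$, up to logarithms, and by no more (Sec. 5).

## 2 Background and Notations

Task $t\in[T]$ has an unknown parameter $\beta_t\in\mathbb R^d$ with $\|\beta_t\|\le1$. Its data points are independent copies of $(x,y)$, where
$$y=\langle\beta_t,x\rangle+\text{noise},\qquad \mathbb E[xx^\top]=I .$$
The noise is centered, independent of $x$, and has known variance $\sigma^2$. The noise and all unit marginals of $x$ have sub-Gaussian norm at most a known constant $\kappa$. The distribution of $x$ may depend on $t$, and the data of different tasks are independent. The *Gaussian model* is the case in which $x\sim\mathcal N(0,I)$ and the noise is $\mathcal N(0,1)$.

**Definition 1 (Shared representation).** A pool has *rank $r$ with misspecification $\eta$* if some $r$-dimensional subspace $U$ satisfies $\operatorname{dist}(\beta_t,U)^2\le\eta$ for all $t$.

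The case $\eta=0$ is the standard model of linear meta-learning (Du et al., 2021; Tripuraneni et al., 2021). We assume nothing about how the tasks are spread within $U$. In particular, a direction may be used by a single task.

A representation is a subspace $S$. The best predictor in $S$ has excess risk $\operatorname{dist}(\beta_t,S)^2$ on task $t$. We measure $S$ by
$$N_\varepsilon(S)\triangleq\#\{t:\operatorname{dist}(\beta_t,S)^2>\varepsilon\},\qquad \operatorname{Risk}(S)\triangleq\frac1T\sum_t\operatorname{dist}(\beta_t,S)^2 .$$

**Notations.** $P_S$ is the orthogonal projection onto $S$. Matrix norms are operator norms unless marked $F$. We put
$$L\triangleq\log(2Tds),\qquad n_\varepsilon\triangleq\frac{r^2d}{s^2\varepsilon^2}.$$
The letters $C$ and $c$ denote large and small positive constants that depend only on $\kappa$ and may change between occurrences. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L$.

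## 3 Active Task Selection

**Problem Definition.** The selector knows $r$ and $\eta$ and sees a preview of $s$ points from every task. It chooses $A\subseteq[T]$ with $|A|\le k\le T$. It then learns $\beta_a$ for $a\in A$ and outputs a subspace. Learning $\beta_a$ exactly idealizes a large remaining dataset, and Sec. 3.2 removes this idealization. Our algorithm outputs $S_A\triangleq\operatorname{span}\{\beta_a:a\in A\}$.

### 3.1 Novelty Criterion

Consider a sub-pool of $n$ tasks, and let $W$ be the matrix with rows $\beta_t^\top$. For a coefficient vector $c$, the quantity $\|\beta_t-W^\top c\|^2+\mu\|c\|^2$ is small when the sub-pool explains task $t$ using small coefficients. It depends on the tasks only through $WW^\top$. We can therefore try to estimate it without estimating any $\beta_t$.

Let $J\triangleq\lceil\log_2T\rceil+1$, and cut every preview into $4J$ blocks of $m\triangleq\lfloor s/(4J)\rfloor$ points. From one block of task $t$, compute
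$$v_t\triangleq\frac1m\sum_i[y_i]\,x_i,\qquad \hat N_t\triangleq\frac1m\sum_iy_i^2-\sigma^2,$$
where $[y]$ is $y$ clipped to $\pm C\sqrt L$. Define
$$\nu\triangleq\frac{CL^{3/2}}{\sqrt s},\qquad\lambda\triangleq6\nu^2\sqrt{n(n+d)},\qquad\delta\triangleq\eta+\nu+\frac{r\lambda}n,\qquad\mu\triangleq\frac{n\delta}r. \tag{1}$$

Take four unused blocks, and stack their vectors $v_t$ into matrices $V_1,\dots,V_4$ with rows $v_t^{(1)},\dots,v_t^{(4)}$. Let $\Pi$ be the projection onto the top $2r$ eigenvectors of $\frac12(V_1V_2^\top+V_2V_1^\top)$, and let $c_t$ be its column indexed by $t$. With $\hat N_t$ computed from the third block, the *novelty* of task $t$ is
$$h_t\triangleq\max\{\hat G_t,0\}+21\delta,$$
where
$$\hat G_t\triangleq\hat N_t-\langle v_t^{(3)},V_4^\top c_t\rangle-\langle V_3^\top c_t,v_t^{(4)}\rangle+\langle V_3^\top c_t,V_4^\top c_t\rangle+\mu\|c_t\|^2. \tag{2}$$

The term $\hat N_t$ matters. Estimating $\|\beta_t\|^2$ by $\langle v_t^{(3)},v_t^{(4)}\rangle$ instead would cost an error of order $\sqrt d/s$. Every other term that depends on $d$ is averaged over the sub-pool through $c_t$.

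**Algorithm 1 (Selection by successive halving).** Put $k'\triangleq\lfloor k/(3J)\rfloor$, $\mathcal T_0\triangleq[T]$ and $A\triangleq\emptyset$. At level $j=0,1,\dots$, let $n=|\mathcal T_j|$ and do the following.

1. If $n\le k'$, add $\mathcal T_j$ to $A$ and stop.
2. Compute $h_t$ for $t\in\mathcal T_j$, and let $H\triangleq\sum_th_t$.
3. Draw each $t\in\mathcal T_j$ independently with probability $p_t\triangleq\min\{1,k'h_t/H\}$. Add the drawn tasks to $A$ unless there are more than $2k'$ of them.
4. Add to $A$ a further $k'$ independent uniform draws from $\mathcal T_j$.
5. Let $\mathcal T_{j+1}$ consist of the $\lceil n/2\rceil$ tasks with the largest novelty.

There are at most $J$ levels, so $|A|\le k$. The algorithm uses only the previews, runs in polynomial time, and does not take $\varepsilon$ as input.

We say that task $t$ is *$\varepsilon$-covered* by $A$ if $\|\beta_t-\sum_{a\in A}c_a\beta_a\|^2\le\varepsilon$ for some coefficients with $\sum_ac_a^2\le1$. The number of tasks that are not $\varepsilon$-covered is at least $N_\varepsilon(S_A)$.

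**Theorem 1 (Guarantee of Algorithm 1).** *Let $s\ge CL^3$ and $k\ge CrL^2$, and put $\varepsilon_0\triangleq C\big(\eta+L^3(s^{-1/2}+r/s)\big)$. The following hold for every pool of rank $r$ with misspecification $\eta$.*

*(a) For every $\varepsilon\in[\varepsilon_0,1]$, the expected number of tasks that are not $\varepsilon$-covered is at most*
$$CL^8\,\frac rk\min\{T,n_\varepsilon\}.$$

*(b) If $\varepsilon\in[\varepsilon_0,1]$ and $k\ge CL^7n_\varepsilon$, then all tasks are $\varepsilon$-covered with probability at least $1-(Tds)^{-3}$.*

*(c) The average risk satisfies*
$$\mathbb E\operatorname{Risk}(S_A)\le4\eta+CL^5\,\frac rk\min\Big\{1,\ \eta+\frac1{\sqrt s}+\frac rs\Big(1+\sqrt{\frac dT}\Big)\Big\}.$$

The proof is in Appendix A. Step 3 covers the half of the tasks that is discarded at each level, to accuracy $O(\delta)$. This accuracy stays below $\varepsilon$ until about $n_\varepsilon$ tasks remain. Step 4 then covers all but an $\tilde O(r/k)$ fraction of those.

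### 3.2 Meta-Training after Selection

**Proposition 1 (Finite data and new tasks).** *Let $\eta=0$, and assume the conditions of Theorem 1.*

*(a) Let $\varepsilon\in[\varepsilon_0,1]$, and suppose that each remaining dataset has at least $CL^2(d+k)/\varepsilon$ points. Stack the clipped averages $v_a$ of the selected remaining datasets, and let $S$ be the span of the top $r$ right singular vectors. With probability at least $1-(Tds)^{-3}$, every $\varepsilon$-covered task satisfies $\operatorname{dist}(\beta_t,S)^2\le4\varepsilon$.*

*(b) Suppose that the $\beta_t$ are i.i.d. With probability at least $1-1/T$, the mean of $\operatorname{dist}(\beta,S_A)^2$ over a fresh task $\beta$ is at most $C(\operatorname{Risk}(S_A)+r\log T/T)$.*

The proof is in Appendix A.4.

## 4 Limits of Any Selection Rule

A *method* is any randomized selector, followed by any rule that maps all previews and the acquired parameters to a subspace $\hat S$ of dimension at most $cd$. It may use unlimited computation, and $\hat S$ need not lie in $S_A$.

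**Theorem 2 (Lower bound).** *Consider the Gaussian model with $\eta=0$, $2\le r\le cd$, $k\ge r$ and $0<\varepsilon\le1/6$. Let $n$ be an integer with $Ck\le n\le T$ and $ns\varepsilon\le kd$. Suppose that one of the following holds:*

*(i) the selector ignores the previews; or*

*(ii) $n\le cn_\varepsilon$, $s\ge CL$ and $s^2\varepsilon^2L^5\le cd$.*

*Then there is a pool on which $N_\varepsilon(\hat S)\ge crn/k$ with probability at least $1/2$.*

The proof is in Appendix B. The hard pool hides a few tasks from one random subspace among many tasks from another. The usual approach would show that the whole collection of previews resembles noise. That approach loses too much here, because the second moment of the likelihood ratio is only bounded by $e^{O(r^2)}$.

We use that weak bound to control the overlap of two posterior samples of a subspace. We then show that each *single* preview resembles noise given all the others. This must hold even for events of probability $k/n$, since the selector only needs to find the most promising few tasks.

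**Corollary 1 (Minimax rates).** *Consider the Gaussian model with $\eta=0$, $2\le r\le cd$, $s\ge CL^3$ and $k\ge CrL^2$.*

*(a) Suppose that $\varepsilon_0\le\varepsilon\le\min\{1/6,\,c\sqrt d/(sL^{5/2})\}$ and $k\le c\min\{T,n_\varepsilon\}$. Then the minimax value of $\mathbb EN_\varepsilon$ is $\tilde\Theta\big(\frac rk\min\{T,n_\varepsilon\}\big)$.*

*(b) Suppose that $Cr^2L^5\le T\le d$, $Ts\le rd$ and $k\le cT$. Then the minimax value of $\mathbb E\operatorname{Risk}$ is*
$$\tilde\Theta\Big(\frac rk\min\Big\{1,\frac rs\sqrt{\frac dT}\Big\}\Big).$$
*Every method whose selector ignores the previews has worst-case expected risk at least $cr/k$.*

*Proof.* For (a), use Theorem 1(a), and Theorem 2(ii) with $n=\lfloor\min\{T,cn_\varepsilon\}\rfloor$. Since $s\varepsilon\ge r$, we have $ns\varepsilon\le r^2d/(s\varepsilon)\le kd$.

For (b), the assumptions give $\max\{s^{-1/2},r/s\}\le\frac rs\sqrt{d/T}$, so Theorem 1(c) gives the upper bound. For the lower bound, use $\operatorname{Risk}\ge\varepsilon N_\varepsilon/T$ and Theorem 2(ii) with $n=T$ and $\varepsilon=c\min\{1,\frac rs\sqrt{d/T}\}$. Its conditions hold because $s^2\varepsilon^2\le c^2r^2d/T$ and $Ts\varepsilon\le r\sqrt{Td}\le kd$. The last claim is Theorem 2(i) with $n=T$ and $\varepsilon=1/6$. ∎

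Taking $k=r$ in Theorem 2(i) also shows that, in the regime of (b), the previews alone cannot give worst-case risk below a constant.

## 5 Generalization to Adaptive Task Selection

An *$R$-round method* acquires at most $k$ tasks in each of $R$ rounds. Each choice may depend on all previews and on all parameters acquired so far.

**Theorem 3 (The value of a round).** *Let $\eta=0$ and $R\ge1$.*

*(a) Under the conditions of Theorem 1, for each $\varepsilon\in[8\varepsilon_0,1]$ there is a polynomial-time $R$-round method with*
$$\mathbb EN_\varepsilon\le CL^8\Big(\frac rk\Big)^R\min\{T,n_\varepsilon\}+\frac1T .$$

*(b) Consider the Gaussian model with $r\ge R+1$ and $1/s\le\varepsilon\le1/6$. Put $n\triangleq\min\{T,\lfloor cd/(s\varepsilon)^2\rfloor\}$, and suppose that $n\ge100(CR^2k)^R$. For every $R$-round method there is a pool on which, with probability at least $1/2$,*
$$N_\varepsilon(\hat S)\ge\frac n{2(CR^2k)^R}.$$

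The proof is in Appendix C. For fixed $r>R$, the two bounds match up to logarithms in their common range. Table 1 summarizes the three protocols.

**Table 1:** Budget needed to bring every task's excess risk below $\varepsilon$ with probability $2/3$. The model is Gaussian with $\eta=0$, fixed $\varepsilon\le1/6$, fixed $r>R$, $T\ge d/s^2$, and $L^C\le s\le\sqrt d/L^C$.

| Protocol | Tasks acquired per round |
|---|---|
| Selection that ignores the previews | $\Theta(T)$ |
| One round | $\tilde\Theta(d/s^2)$ |
| $R$ rounds | $\tilde\Theta\big((d/s^2)^{1/R}\big)$ |

## 6 Related Work

The protocol with free sample datasets and paid remaining datasets is due to Chen, Zhang and Low (2022). Other selection rules use task descriptors (Kaddour et al., 2020), validation tasks (Luna Gutierrez and Leonetti, 2020), or task gradients (Zhan et al., 2025). We know of no earlier minimax characterization of selection in terms of the preview size.

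Du et al. (2021) and Tripuraneni et al. (2021) analyze passive meta-learning of linear representations under task diversity. Active multi-task representation learning (Chen, Du and Jamieson, 2022; Wang et al., 2023; Chen et al., 2023) allocates fresh samples among source tasks over several stages, with guarantees that depend on the conditioning of the sources. Balcan et al. (2015) test each arriving task against the current representation and learn it in full if the test fails. The later rounds in Theorem 3(a) use this idea. Our first round has no representation to test against.

The closest statistical precedents are Kong and Valiant (2018), who estimate the explainable variance of a regression from $O(\sqrt d)$ samples, and Kong et al. (2020). The latter cluster tasks through inner products of independent batches, after estimating the shared subspace from many small tasks. Theorem 1 also applies when that subspace cannot be estimated. The fact that the short side of a wide noisy matrix is easier to recover than its long side is known from Cai and Zhang (2018).

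Step 3 of Algorithm 1 is ridge leverage score sampling (Alaoui and Mahoney, 2015; Cohen et al., 2017). Lemma 3 is an eluder-type argument (Russo and Van Roy, 2013). The lower bounds build on the conditional second moment method (Banks et al., 2018; Perry et al., 2018) and on Hermite expansions of likelihood ratios (Kunisky et al., 2019).

## 7 Conclusion

For linear representations, and in the ranges stated above, previews of size $s$ reduce task selection to sampling from a pool of size $\min\{T,r^2d/(s\varepsilon)^2\}$. This is optimal up to logarithms.

Several cases remain open. For growing $r$, we do not prove tightness when $s\varepsilon\gg\sqrt d$, and our bounds for several rounds differ by powers of $r$. We also do not treat nonlinear representations, anisotropic inputs, or unknown noise levels.

## A Proofs for Section 3

We use three standard facts.

**(F1)** Let $\Xi$ have independent centered rows whose unit marginals have sub-Gaussian norm at most $a$. For fixed subspaces $E,F$ and $x\ge0$,
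$$\|P_E\Xi P_F\|\le Ca\sqrt{\dim E+\dim F+x}$$
with probability at least $1-2e^{-x}$. This is the net argument of Vershynin (2018, Sec. 4.4).

**(F2)** Let $X_i$ be independent centered symmetric $d\times d$ matrices with $\|X_i\|\le a$ and $\|\sum_i\mathbb EX_i^2\|\le a$. Then $\Pr(\|\sum_iX_i\|>1/2)\le2de^{-c/a}$ (Tropp, 2012).

**(F3)** For any matrix $Y$ and any $\mu>0$,
$$\min_c\big(\|\beta-Y^\top c\|^2+\mu\|c\|^2\big)=\mu\,\beta^\top(Y^\top Y+\mu I)^{-1}\beta.$$

### A.1 Accuracy of the Novelty Criterion

Fix a level and condition on $\mathcal T_j$, which depends only on earlier blocks. Write $V_i=W+\Xi_i$.

By Cauchy–Schwarz, the bias caused by clipping has norm at most $(\mathbb E[y^2\mathbf 1\{|y|>C\sqrt L\}])^{1/2}\le(2Tds)^{-2}$ in each row. After centering, the rows of $\Xi_i$ have sub-Gaussian norm at most $C\sqrt{L/m}\le CL/\sqrt s$. By (F1) and the scalar Bernstein inequality, each of the bounds
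$$\|P_E\Xi_iP_F\|\le\nu\sqrt{\dim E+\dim F},\qquad\big|\hat N_t-\|\beta_t\|^2\big|\le\nu \tag{3}$$
fails with probability at most $(2Tds)^{-10}$. Here $E$ and $F$ may be any subspaces independent of $\Xi_i$. The assumption $s\ge CL^3$ gives $\nu\le1$.

We use (3) only $O(T)$ times per level. Let $\mathcal G$ be the event that all these uses, and the two sampling bounds in Lemma 2, succeed at all levels. Then $\Pr(\mathcal G^c)\le(Tds)^{-3}$.

Put
$$e_t\triangleq\beta_t-W^\top c_t,\qquad G_t\triangleq\|e_t\|^2+\mu\|c_t\|^2.$$

**Lemma 1.** *On $\mathcal G$, we have $h_t\ge G_t/2$ for every $t\in\mathcal T_j$, and $H\le51n\delta$.*

*Proof.* Let $\Gamma\triangleq WW^\top$ and $\hat\Gamma\triangleq\frac12(V_1V_2^\top+V_2V_1^\top)$. For a unit vector $c$,
$$c^\top(\hat\Gamma-\Gamma)c=\langle W^\top c,(\Xi_1+\Xi_2)^\top c\rangle+\langle\Xi_1^\top c,\Xi_2^\top c\rangle .$$
Apply (3) with $F$ the row space of $W$. The first term is then at most
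$$2\nu\sqrt{2n}\,\|W^\top c\|\le\tfrac12c^\top\Gamma c+4\nu^2n$$
in absolute value. Apply (3) to $\Xi_2$, and then to $\Xi_1$ with $F$ the row space of $\Xi_2$. This gives $\|\Xi_1\Xi_2^\top\|\le\nu^2\sqrt{2n(n+d)}$. Hence
$$\tfrac12\Gamma-\lambda I\preceq\hat\Gamma\preceq\tfrac32\Gamma+\lambda I. \tag{4}$$

The eigenvalues of $\Gamma$ after the $r$th sum to at most $n\eta$, so its $(2r+1)$th eigenvalue is at most $n\eta/r$. By (4), every unit vector $c$ with $\Pi c=0$ satisfies
$$c^\top\Gamma c\le2(c^\top\hat\Gamma c+\lambda)\le3n\eta/r+4\lambda .$$
Splitting $W=WP_U+W(I-P_U)$ gives
$$\sum_t\|e_t\|^2=\|(I-\Pi)W\|_F^2\le r(3n\eta/r+4\lambda)+n\eta\le4n\delta .$$
Since $\sum_t\|c_t\|^2=2r$, we obtain $\sum_tG_t\le6n\delta$.

Now condition on the first two blocks and fix $t$. Write $c=c_t$, $e=e_t$, $z=W^\top c$ and $\psi_i=\Xi_i^\top c$, and let $\xi_i$ be row $t$ of $\Xi_i$. Expanding (2),
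$$\hat G_t-G_t=(\hat N_t-\|\beta_t\|^2)-\langle\xi_3+\xi_4,z\rangle-\langle\psi_3+\psi_4,e\rangle-\langle\xi_3,\psi_4\rangle-\langle\psi_3,\xi_4\rangle+\langle\psi_3,\psi_4\rangle .$$
We have $\|c\|\le1$ and $\|z\|\le1+\|e\|$. By (3) with one-dimensional $E$ and $F$, the absolute values of the first three terms sum to at most
$$\nu+2\sqrt2\,\nu(1+2\|e\|)\le\tfrac12\|e\|^2+20\nu .$$
Next, (3) gives $\|\xi_4\|\le\nu\sqrt{1+d}$ and $\|\psi_4\|\le\nu\sqrt{1+d}\,\|c\|$. Condition on $\Xi_4$ and apply (3) to $\Xi_3$. The absolute values of the last three terms then sum to at most
$$3\sqrt2\,\nu^2\sqrt{1+d}\,\|c\|\le\frac\lambda{\sqrt n}\|c\|\le\frac\mu2\|c\|^2+\frac{\lambda^2}{2n\mu}\le\frac\mu2\|c\|^2+\frac\delta2 .$$
Thus $|\hat G_t-G_t|\le G_t/2+21\delta$. It follows that $G_t/2\le h_t\le\frac32G_t+42\delta$. Summing over $t$ gives $H\le51n\delta$. ∎

### A.2 The Two Sampling Steps

**Lemma 2.** *On $\mathcal G$, every task in $\mathcal T_j\setminus\mathcal T_{j+1}$ is $408\delta$-covered by the tasks added in Step 3.*

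*Proof.* Let $\Sigma\triangleq W^\top W$ and $u_t\triangleq(\Sigma+\mu I)^{-1/2}\beta_t$. By (F3) and Lemma 1,
$$\mu\|u_t\|^2\le G_t\le2h_t.$$
Whenever $p_t<1$, it follows that
$$\frac{\|u_t\|^2}{p_t}\le\frac{2H}{\mu k'}\le\frac{102r}{k'}.$$

Let $D$ be the set drawn in Step 3. Apply (F2) to $X_t\triangleq(\mathbf 1\{t\in D\}/p_t-1)u_tu_t^\top$, using $\sum_tu_tu_t^\top\preceq I$ and $k'\ge CrL$. With probability at least $1-(2Tds)^{-10}$,
$$\sum_{a\in D}\frac{\beta_a\beta_a^\top}{p_a}+\mu I\succeq\tfrac12(\Sigma+\mu I). \tag{5}$$
A Chernoff bound gives $|D|\le2k'$ with the same probability. These are the two sampling bounds included in $\mathcal G$.

A discarded task has $h_t\le2H/n\le102\delta$. By (5) and (F3), there are coefficients $c_a$ with
$$\Big\|\beta_t-\sum_{a\in D}\frac{c_a}{\sqrt{p_a}}\beta_a\Big\|^2+\mu\sum_ac_a^2\le2\mu\|u_t\|^2\le408\delta .$$
Since $h_a\ge21\delta$ and $n>k'$, we have $1/p_a\le3n/k'$. Therefore
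$$\sum_a\frac{c_a^2}{p_a}\le\frac{3n}{k'}\cdot\frac{408\delta}\mu=\frac{1224r}{k'}\le1 .$$
∎

**Lemma 3.** *Let $0<\varepsilon\le1$ and $\varepsilon\ge4\eta$. After $k'$ independent uniform draws from any sub-pool, the expected fraction of that sub-pool that is not $\varepsilon$-covered is at most $Cr\log(e/\varepsilon)/k'$.*

*Proof.* For a set $D$ of tasks, let $\Sigma_D\triangleq\sum_{a\in D}\beta_a\beta_a^\top$. Consider $k'+1$ draws. Call a draw $t$ *new* if $\beta_t^\top(\Sigma_D+\varepsilon I)^{-1}\beta_t>1$, where $D$ is the set of earlier draws. By (F3), a draw that is not new is $\varepsilon$-covered by $D$, and a repeated draw is never new.

Let $D'$ be the set of new draws, and let $\ell=|D'|$. Each new draw is also new relative to the earlier members of $D'$ alone. The matrix determinant lemma therefore gives $\det(I+\Sigma_{D'}/\varepsilon)\ge2^\ell$.

Fischer's inequality for the decomposition $U\oplus U^\perp$ gives
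$$\det(I+\Sigma_{D'}/\varepsilon)\le\Big(1+\frac\ell{r\varepsilon}\Big)^re^{\ell\eta/\varepsilon}.$$
Since $\eta/\varepsilon\le1/4<\log2$, the two bounds imply $\ell\le Cr\log(e/\varepsilon)$.

The probability that the $i$th draw is new is nonincreasing in $i$. So the last draw is new with probability at most $\mathbb E\ell/(k'+1)$. ∎

### A.3 Proof of Theorem 1

The level sizes are deterministic. Let $\varepsilon\in[\varepsilon_0,1]$. By (1),
$$\delta\le\eta+\nu+6r\nu^2\big(1+\sqrt{d/n}\big).$$
Hence $408\delta>\varepsilon$ implies $n\le CL^6n_\varepsilon$.

Let $j^*$ be the first level at which $408\delta>\varepsilon$ or the algorithm stops. On $\mathcal G$, Lemma 2 covers every task outside $\mathcal T_{j^*}$. If the algorithm stops at $j^*$, it acquires all the other tasks. This must happen when $k'\ge CL^6n_\varepsilon$, which proves (b).

Otherwise, apply Lemma 3 to Step 4 of level $j^*$. Use $k'\ge ck/L$ and $\log(e/\varepsilon)\le CL$. The expected number of tasks that are not $\varepsilon$-covered is then at most
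$$CL^2\,\frac rk\min\{T,L^6n_\varepsilon\}+T(Tds)^{-3}. \tag{6}$$
The second term is at most the first, which proves (a).

For (c), write $\operatorname{Risk}(S_A)=T^{-1}\int_0^1N_\varepsilon(S_A)\,d\varepsilon$, and put
$$\Delta\triangleq L^3\frac rs\sqrt{\frac dT},\qquad\theta\triangleq\min\{1,\varepsilon_0+\Delta\}.$$
We bound $\mathbb EN_\varepsilon/T$ in three ranges.

- For $\varepsilon<4\eta$, it is at most $1$.
- For $4\eta\le\varepsilon\le\theta$, Lemma 3 at level $0$ bounds it by $CL(r/k)\log(e/\varepsilon)$.
- For $\varepsilon>\theta$, (6) bounds it by $CL^2(r/k)\Delta^2/\varepsilon^2+(Tds)^{-3}$.

Since $\theta\ge s^{-1/2}$, integration gives $\mathbb E\operatorname{Risk}(S_A)\le4\eta+CL^2(r/k)\theta$. This implies (c). ∎

### A.4 Proof of Proposition 1

(a) Write the stacked averages as $W_A+\Xi$. By (F1) and the bias bound in Appendix A.1, $\|\Xi\|\le\sqrt\varepsilon/2$ with the stated probability. Since $W_A$ has rank at most $r$, the $(r+1)$th singular value of $W_A+\Xi$ is at most $\|\Xi\|$. Hence $\|W_A(I-P_S)\|\le2\|\Xi\|\le\sqrt\varepsilon$. An $\varepsilon$-covered task is within $\sqrt\varepsilon$ of some $W_A^\top c$ with $\|c\|\le1$. It is therefore within $2\sqrt\varepsilon$ of $S$.

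(b) The space $S_A$ is spanned by at most $r$ members of the pool. Fix a set of at most $r$ indices and condition on those tasks. The squared distances of the other tasks to their span are i.i.d. in $[0,1]$. Apply the multiplicative Chernoff bound to these distances, and take a union bound over the at most $(T+1)^r$ index sets. ∎

## B Proof of Theorem 2

### B.1 Preliminary Lemmas

For $\|b\|<1$, let $\mathsf P_b$ be the law of $s$ independent centered Gaussian pairs $(x,y)$ with $\operatorname{Cov}(x)=I$, $\operatorname{Var}(y)=1$ and $\mathbb E[xy]=b$. Put $\mathsf Q\triangleq\mathsf P_0$ and $\mathcal L_b\triangleq d\mathsf P_b/d\mathsf Q$.

Suppose that $\|\beta_t\|^2=2\varepsilon$. After dividing the labels by $\sqrt{1+2\varepsilon}$, the preview of task $t$ has law $\mathsf P_b$ with $b=\beta_t/\sqrt{1+2\varepsilon}$. We then have
$$\|b\|^2=\alpha^2\triangleq\frac{2\varepsilon}{1+2\varepsilon}\le\frac14,\qquad\operatorname{KL}(\mathsf P_b\|\mathsf Q)=\frac s2\log(1+2\varepsilon)\le s\varepsilon. \tag{7}$$

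By Mehler's formula, the likelihood ratio of one pair is $\sum_j\|b\|^j\mathsf H_j(y)\mathsf H_j(\langle x,b\rangle/\|b\|)$, where the $\mathsf H_j$ are the orthonormal Hermite polynomials. Thus $\mathcal L_b=\sum_j\mathcal L_b^{(j)}$, where $\mathcal L_b^{(j)}$ lies in the Wiener chaos of order $2j$, and
$$\mathbb E_{\mathsf Q}\big[\mathcal L_b^{(j)}\mathcal L_{b'}^{(j)}\big]=\binom{s+j-1}j\langle b,b'\rangle^j,\qquad\mathbb E_{\mathsf Q}[\mathcal L_b\mathcal L_{b'}]=(1-\langle b,b'\rangle)^{-s}. \tag{8}$$

For $|z|\le1/2$, putting $u=\operatorname{artanh}z$ gives
$$\tfrac12\big[(1-z)^{-s}+(1+z)^{-s}\big]=\cosh^s(u)\cosh(su)\le\cosh(2su)\le\cosh(3sz). \tag{9}$$

We use two further standard facts. Gaussian hypercontractivity gives $\|f\|_q\le(q-1)^j\|f\|_2$ for $q\ge2$ and $f$ in the chaos of order $2j$ (Janson, 1997, Ch. 5). The Donsker–Varadhan inequality states that $\mathbb E_{\mathsf P}X\le\operatorname{KL}(\mathsf P\|\mathsf P')+\log\mathbb E_{\mathsf P'}e^X$.

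**Lemma 4.** *Let $u$ be uniform on the unit sphere of a subspace of $\mathbb R^d$ of dimension $d'\ge d/2$. Let $P$ be an orthogonal projection of rank at most $D$. Then $\mathbb E\exp(\frac d8\|Pu\|^2)\le2^{D/2}$.*

*Proof.* Write a standard Gaussian vector in that subspace as $\zeta=\|\zeta\|u$. Jensen's inequality over $\|\zeta\|^2$ gives
$$\mathbb E\exp\big(\tfrac{d'}4\|Pu\|^2\big)\le\mathbb E\exp\big(\tfrac14\|P\zeta\|^2\big)\le2^{D/2}.$$
∎

**Lemma 5.** *Let $b$ be a symmetric random vector with $\|b\|\le1/2$, and let $b'$ be an independent copy. Let $2\le q\le s$ be an integer, and put $\Lambda\triangleq100sq^2$. Suppose that $\mathbb E\cosh(\Lambda\langle b,b'\rangle)\le2$. Then the mixture $\mathsf P\triangleq\mathbb E\mathsf P_b$ satisfies*
$$|\mathsf P\phi-\mathsf Q\phi|\le\tfrac12\mathsf Q\phi+3\cdot4^{-q}$$
*for every test $\phi$ with values in $[0,1]$.*

*Proof.* Put $z\triangleq\langle b,b'\rangle$ and $\mathcal L^{(j)}\triangleq\mathbb E_b\mathcal L_b^{(j)}$. Write
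$$\frac{d\mathsf P}{d\mathsf Q}=1+X+Y,\qquad X\triangleq\sum_{1\le j\le4q}\mathcal L^{(j)},\qquad Y\triangleq\sum_{j>4q}\mathcal L^{(j)}.$$
The terms with odd $j$ vanish by symmetry. For even $j\le4q$, (8) gives
$$\|\mathcal L^{(j)}\|_2^2\le\frac{(5s)^j\,\mathbb Ez^j}{j!}\le2\Big(\frac{5s}\Lambda\Big)^j.$$
Hypercontractivity yields $\|X\|_q\le\sqrt2\sum_{j\text{ even},\,j\ge2}20^{-j/2}\le1/8$. Therefore
$$\mathbb E_{\mathsf Q}\big[|X|\mathbf 1\{|X|>1/2\}\big]\le2^{q-1}8^{-q}\le4^{-q}.$$
Since $|2z|\le1/2$, (8) and (9) give
$$\|Y\|_2^2\le2^{-4q}\sum_j2^j\|\mathcal L^{(j)}\|_2^2=2^{-4q}\,\mathbb E(1-2z)^{-s}\le2^{-4q}\,\mathbb E\cosh(6sz)\le2^{1-4q}.$$
Substituting both bounds into $\mathsf P\phi-\mathsf Q\phi=\mathbb E_{\mathsf Q}[(X+Y)\phi]$ proves the lemma. ∎

**Lemma 6.** *Let a parameter $\vartheta$ have prior $\pi$, and let the data have likelihood ratio $\mathcal L_\vartheta$ with respect to a law $\mathsf Q'$. Draw the data from the model, and let $\vartheta,\vartheta'$ be independent posterior samples. For every $f\ge0$,*
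$$\mathbb Ef(\vartheta,\vartheta')\le\Big(\mathbb E_{\pi\otimes\pi}\big[f^2\,\mathbb E_{\mathsf Q'}[\mathcal L_\vartheta\mathcal L_{\vartheta'}]\big]\Big)^{1/2}.$$

*Proof.* Let $\mathcal L\triangleq\mathbb E_\pi\mathcal L_\vartheta$, and write $\langle\cdot\rangle$ for the posterior average over the pair. Two applications of Jensen's inequality give
$$\mathbb E_{\mathsf Q'}[\mathcal L\langle f\rangle]\le\mathbb E_{\mathsf Q'}\big[(\mathcal L^2\langle f^2\rangle)^{1/2}\big]\le\big(\mathbb E_{\mathsf Q'}[\mathcal L^2\langle f^2\rangle]\big)^{1/2}.$$
Finally, $\mathcal L^2\langle f^2\rangle=\mathbb E_{\pi\otimes\pi}[f^2\mathcal L_\vartheta\mathcal L_{\vartheta'}]$. ∎

### B.2 The Hard Pool

Put $r_0\triangleq\lfloor r/2\rfloor$ and $p\triangleq c_1r_0/k$. The small constant $c_1$ is fixed in Appendix B.4, before the constants $c$ and $C$ of the theorem.

Let $B_0,B_1$ be independent uniformly random $d\times r_0$ matrices with orthonormal columns. For $t\le n$, independently draw a label $\ell_t\sim\operatorname{Bernoulli}(p)$ and a uniform vector $w_t\in\{\pm r_0^{-1/2}\}^{r_0}$. Set
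$$\beta_t\triangleq\sqrt{2\varepsilon}\,B_{\ell_t}w_t\quad(t\le n),\qquad\beta_t\triangleq0\quad(t>n).$$
This pool has rank at most $r$. Let $\mathcal R\triangleq\{t\le n:\ell_t=1\}$ be the set of *rare* tasks.

By (F1), there is a constant $C_0$ with the following property. For $g\ge r_0$, any fixed collection of at most $g$ of the vectors $w_t$ satisfies
$$\Big\|\sum_tw_tw_t^\top\Big\|\le C_0\,g/r_0\quad\text{with probability at least }1-2e^{-g}. \tag{10}$$

### B.3 Few Rare Tasks Are Selected

We claim that
$$\mathbb E|A\cap\mathcal R|\le7pk. \tag{11}$$
This is immediate in case (i), so assume case (ii).

Fix $t\le n$ and $a\in\{0,1\}$, and condition on the labels of all other tasks. Let $\mathcal D$ denote their previews. Let $\mathsf P_{t,a}$ be the joint law of all previews given $\ell_t=a$. Let $\mathsf Q_t$ be the law in which preview $t$ is replaced by an independent draw from $\mathsf Q$. The law $\mathsf Q_t$ does not depend on $a$. We show that every test $\phi$ satisfies
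$$|\mathsf P_{t,a}\phi-\mathsf Q_t\phi|\le\tfrac12\mathsf Q_t\phi+C/n^2. \tag{12}$$

**Conditioning.** Let $\mathcal I$ be the set of other tasks with label $a$. Condition on the event $\mathcal E$ that $\|\sum_{u\in\mathcal I}w_uw_u^\top\|\le C_0n/r_0$. By (10), this changes each side of (12) by $O(e^{-n})$. We work in the conditioned model until (12) is proved. In this model the posterior of $B_a$ given $\mathcal D$ depends only on the previews of the tasks in $\mathcal I$.

**Overlap of posterior samples.** Apply Lemma 6 to those previews, with $\vartheta=(B_a,(w_u)_{u\in\mathcal I})$. For two parameter values with matrices $B,B'$, put $M\triangleq B^\top B'$. By (8),
$$\mathbb E_{\mathsf Q'}[\mathcal L_\vartheta\mathcal L_{\vartheta'}]=\prod_{u\in\mathcal I}(1-\alpha^2w_u^\top Mw_u')^{-s}.$$
Average over the vectors $w_u'$. Removing their conditioning costs a factor of at most $1/\Pr(\mathcal E)\le2$. Use (9), followed by the bound $\mathbb Ee^{\langle z,w'\rangle}\le e^{\|z\|^2/(2r_0)}$. The average is at most
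$$2\exp\Big(\frac{9s^2\alpha^4}{2r_0}\sum_{u\in\mathcal I}\|M^\top w_u\|^2\Big)\le2\exp\Big(\frac{9C_0s^2\alpha^4n}{2r_0^2}\|M\|_F^2\Big)\le2\exp\Big(\frac d{16}\|M\|_F^2\Big).$$
The first inequality uses $\mathcal E$, and the second uses $n\le cn_\varepsilon$.

Under the prior, apply Lemma 4 to the columns of $B'$ one at a time. This gives $\mathbb E\exp(\frac d8\|M\|_F^2)\le2^{r_0^2/2}$.

Put $f\triangleq\exp(\frac d{32}\|M\|_F^2)$. Lemma 6 now shows that two posterior samples satisfy $\mathbb Ef\le2^{r_0^2}$. By Markov's inequality, with probability at least $1-n^{-2}$,
$$\mathbb E[f\mid\mathcal D]\le n^22^{r_0^2}. \tag{13}$$

**The remaining preview.** Given $\mathcal D$, preview $t$ is a mixture of the laws $\mathsf P_b$ with $b=\alpha Bw$. Here $B$ follows its posterior and $w$ is a fresh sign vector. We verify the hypothesis of Lemma 5 with $q\triangleq\lceil\log_2n\rceil$. Put
$$\gamma\triangleq\frac{\Lambda^2\alpha^4}{2r_0},\qquad\omega\triangleq\frac d{\Lambda^2\alpha^4}.$$
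The assumption $s^2\varepsilon^2L^5\le cd$ gives $\omega\ge CL$, and hence $\gamma\le d/64$. For fixed $M$,
$$\mathbb E_{w,w'}\cosh(\Lambda\alpha^2w^\top Mw')\le\mathbb E_w\exp(\gamma\|M^\top w\|^2).$$

Suppose first that $\|M\|_F^2\le r_0/(8\gamma)$, and let $\zeta$ be a standard Gaussian vector. The right-hand side then equals
$$\mathbb E_{w,\zeta}\,e^{\sqrt{2\gamma}\langle M\zeta,w\rangle}\le\mathbb E_\zeta\,e^{\gamma\|M\zeta\|^2/r_0}\le e^{2\gamma\|M\|_F^2/r_0}\le e^{1/4}.$$
Otherwise $\|M\|_F^2>r_0^2\omega/(4d)$, and the right-hand side is at most
$$e^{\gamma\|M\|_F^2}\le f\,e^{-d\|M\|_F^2/64}\le f\,e^{-r_0^2\omega/256}.$$
Whenever (13) holds, we therefore have
$$\mathbb E\big[\cosh(\Lambda\langle b,b'\rangle)\mid\mathcal D\big]\le e^{1/4}+n^22^{r_0^2}e^{-r_0^2\omega/256}\le2 .$$
Applying Lemma 5 and averaging over $\mathcal D$ proves (12).

Now let $\phi$ be the probability of selecting $t$ given the previews. Use (12) for both values of $a$, and average over the other labels. This gives
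$$\Pr(t\in A\mid\ell_t=1)\le3\Pr(t\in A\mid\ell_t=0)+C/n^2 .$$
Multiply by $p$ and sum over $t\le n$. Since $p\le1/2$ and $n\ge Ck$,
$$\mathbb E|A\cap\mathcal R|\le\frac{3pk}{1-p}+\frac{Cp}n\le7pk,$$
which is (11).

### B.4 Most Rare Tasks Remain Unexplained

Let $F\triangleq\operatorname{span}\{w_t:t\in A\cap\mathcal R\}$ and $X\triangleq\|P_{\hat S}B_1P_{F^\perp}\|_F^2$. Then
$$\|P_{\hat S}B_1\|_F^2\le|A\cap\mathcal R|+X.$$

Consider a reference experiment in which the rare tasks' previews are replaced by independent draws from $\mathsf Q$, and everything else is unchanged. By (7), the KL divergence from the true experiment to this one is at most $nps\varepsilon\le pkd$.

In the reference experiment, condition on all previews, the labels, the vectors $w_t$, the matrix $B_0$, and the method's randomness. This determines $A$ and $F$, while $B_1$ is still uniform. Conditioning also on $B_1P_F$ determines $\hat S$. The images under $B_1$ of an orthonormal basis of $F^\perp$ are then successively uniform on the unit spheres of subspaces of dimension at least $d/2$.

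Lemma 4 gives $\mathbb Ee^{dX/8}\le2^{r_0cd/2}$ in the reference experiment. By the Donsker–Varadhan inequality, $\mathbb EX\le8pk+3cr_0$ in the true experiment. Together with (11),
$$\mathbb E\|P_{\hat S}B_1\|_F^2\le(15c_1+3c)\,r_0 .$$
Choose $c_1$ and $c$ so that the right-hand side is at most $r_0/(40C_0)$. Then $\|P_{\hat S}B_1\|_F^2\le r_0/(4C_0)$ with probability at least $0.9$.

Let $g\triangleq|\mathcal R|$. Since $n\ge Ck$, the mean $np$ is a large multiple of $r_0$. So with probability at least $0.8$, we have $g\ge np/2\ge r_0$ and the bound (10) holds for $\mathcal R$. When all these events occur,
$$\sum_{t\in\mathcal R}\|P_{\hat S}B_1w_t\|^2\le\frac{C_0g}{r_0}\|P_{\hat S}B_1\|_F^2\le\frac g4 .$$
At least $g/2$ rare tasks therefore have $\|P_{\hat S}B_1w_t\|^2<1/2$, which means that $\operatorname{dist}(\beta_t,\hat S)^2>\varepsilon$.

Thus $N_\varepsilon(\hat S)\ge np/4\ge crn/k$ with probability at least $0.7$. Averaging over the random pool yields a fixed pool with the same property. ∎

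## C Proof of Theorem 3

### C.1 Upper Bound

Run Algorithm 1 in the first round. Using the first block of every preview, define
$$\hat d_t(S)\triangleq\hat N_t-\|P_Sv_t\|^2.$$
Write $v_t=\beta_t+\xi_t$ and $d_t(S)\triangleq\operatorname{dist}(\beta_t,S)^2$. Then
$$\hat d_t(S)-d_t(S)=(\hat N_t-\|\beta_t\|^2)-2\langle\beta_t,\xi_t\rangle+2\langle(I-P_S)\beta_t,\xi_t\rangle-\|P_S\xi_t\|^2 .$$

By (3), outside an event of probability at most $T^{-2}$, every $t$ satisfies
$$\big|\hat N_t-\|\beta_t\|^2\big|\le\nu,\qquad|\langle\beta_t,\xi_t\rangle|\le\sqrt2\,\nu,\qquad\|P_U\xi_t\|^2\le2r\nu^2.$$
Assume these bounds. Then, simultaneously for all subspaces $S\subseteq U$,
$$|\hat d_t(S)-d_t(S)|\le\tfrac12d_t(S)+4\nu+6r\nu^2\le\tfrac12d_t(S)+\varepsilon/8 .$$
So the test $\hat d_t(S)>3\varepsilon/8$ flags every task with $d_t(S)>\varepsilon$, and no task with $d_t(S)\le\varepsilon/8$.

Let $S_i$ be the span of the tasks acquired in the first $i$ rounds. Let $\mathcal M_i$ be the set of tasks flagged at each of $S_1,\dots,S_i$. In round $i+1$, acquire $k$ independent uniform draws from $\mathcal M_i$, if it is nonempty. We have
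$$|\mathcal M_1|\le N_{\varepsilon/8}(S_1),\qquad N_\varepsilon(S_R)\le|\mathcal M_R|.$$

The span can grow at most $r$ times. As in Lemma 3, the expected fraction of $\mathcal M_i$ outside $S_{i+1}$ is therefore at most $r/k$. Only those tasks can belong to $\mathcal M_{i+1}$. Iterating this bound and applying Theorem 1(a) at accuracy $\varepsilon/8$ proves (a). The excluded event contributes at most $1/T$. ∎

### C.2 Lower Bound

Put $p\triangleq1/(CR^2k)$. Draw independent uniform unit vectors $u_0,\dots,u_R\in\mathbb R^d$. Give each $t\le n$ an independent label $\ell_t\in\{0,\dots,R\}$ with $\Pr(\ell_t\ge i)=p^i$. Set $\beta_t\triangleq\pm\sqrt{2\varepsilon}\,u_{\ell_t}$ with independent uniform signs, and set $\beta_t\triangleq0$ for $t>n$. The pool has rank at most $R+1\le r$.

Condition on the labels, and let $n_j$ be the number of tasks with label $j$. By (8) and (9), the likelihood ratio of their previews against independent draws from $\mathsf Q$ has second moment at most
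$$\mathbb E\exp\Big(\frac92n_js^2\alpha^4\langle u_j,u_j'\rangle^2\Big)\le2^{\theta_j/2},\qquad\theta_j\triangleq\frac{36n_js^2\alpha^4}d .$$
This uses Lemma 4, Jensen's inequality, and the bound $\sum_j\theta_j\le1$, which follows from the choice of $n$. Different label classes are conditionally independent. So the second moment for any union of classes is at most $2$.

For $i=1,\dots,R+1$, define a simulation of the method's first $i-1$ rounds, using the same previews and randomness. An acquired task with label at most $i-2$ is reported truthfully. Every other acquired task is reported as $0$.

For $i\le R$, let $\mathcal E_i$ be the event that this simulation selects a task with label at least $i$ in round $i$. Let $S^*$ be the output of simulation $R+1$. By induction, if no $\mathcal E_i$ occurs, then round $i$ of the true run selects no label above $i-1$, and $\hat S=S^*$.

To bound $\Pr(\mathcal E_i)$, replace the previews of all tasks with label at least $i-1$ by draws from $\mathsf Q$. The simulated selection then has no information about which of these tasks have label at least $i$. Each does with conditional probability $p$, so $\mathcal E_i$ has probability at most $kp$.

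The event $\mathcal E_i$ is determined by the labels, the previews, the parameters of the lower classes, and the method's randomness. Cauchy–Schwarz and the second moment bound therefore give $\Pr(\mathcal E_i)\le\sqrt{2kp}$ in the true experiment. For $C$ large, $\sum_{i\le R}\Pr(\mathcal E_i)\le0.1$.

Finally, replace the previews of the tasks with label $R$ by draws from $\mathsf Q$. This makes $S^*$ independent of $u_R$. By (7) and $s\varepsilon\ge1$, the KL divergence of this replacement is at most $ns\varepsilon\le cd$. Lemma 4 and the Donsker–Varadhan inequality give $\mathbb E\|P_{S^*}u_R\|^2\le11c$. Hence $\|P_{S^*}u_R\|^2<1/2$ with probability at least $0.9$.

Since $np^R\ge100$, Chebyshev's inequality shows that at least $np^R/2$ tasks have label $R$ with probability at least $0.9$. With probability at least $0.7$, all three events occur. Each of these tasks then has $\operatorname{dist}(\beta_t,\hat S)^2>\varepsilon$. Averaging over the random pool proves (b). ∎
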